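\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\title{The long-run distribution of distributed stochastic gradient descent\\ in the presence of lossy communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

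\begin{abstract}
Distributed stochastic gradient descent (SGD) with aged information approaches the stationary points of its objective under weak network conditions. We ask which of these points it prefers. We consider a constant step size, isotropic Gaussian gradient noise, a periodic $C^2$ objective with finitely many critical points, and a network driven by a finite ergodic Markov chain that is independent of the noise. In this setting we prove a large deviation principle for the stationary distribution as the step size tends to zero. The rate function comes from a control problem in which both noise and outages have a price. It equals the Gibbs exponent of centralized SGD if and only if the noise level is at least a critical value, for which we give a variational formula. We then show that the stationary distribution concentrates on the global minimizers of every such objective if and only if the Age of Information (AoI) is bounded. For each of these networks with unbounded AoI, including independent packet loss with arbitrarily small positive probability, we give an explicit objective on which SGD concentrates at a local minimum whose value is almost the global maximum.
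\end{abstract}

\noindent\textbf{Keywords:} Distributed Optimization; Stochastic Gradient Descent; Age of Information; Markovian Networks; Large Deviations; Quasi-potential.

\section{Introduction}

In many distributed optimization problems each of $D$ agents controls one block $x_i$ of a variable $x=(x_1,\dots,x_D)$, and all agents want to minimize the same non-convex function $F$. An agent knows its own block, but learns the other blocks through an unreliable network. The simplest method is to run SGD on the newest values that have arrived:
\begin{equation}\label{eq:sgd}
x_i^{n+1}=x_i^n-a\Big(\nabla_iF\big(x_1^{n-\tau_{i1}(n)},\dots,x_D^{n-\tau_{iD}(n)}\big)+\sigma\xi_i^{n+1}\Big).
\end{equation}
Here $a$ is the step size, $\sigma\xi$ is gradient noise, and the $\tau_{ij}(n)$ are the Age of Information (AoI) variables, with $\tau_{ii}=0$.

Redder, Ramaswamy and Karl \cite{RRK22} studied this iteration with decaying step sizes. Assuming bounded iterates, they showed that the errors caused by AoI vanish whenever the network is stochastically strongly connected and mixes fast enough. The iterates then approach the stationary points of $F$. In their theory, guaranteed periodic communication and independent link failures are both easy cases, because every moment of the AoI is finite.

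For a non-convex objective, however, stationary points can be very good or very bad. Centralized SGD with a small constant step size and isotropic Gaussian noise has a definite preference among them. On the exponential scale its long-run distribution is the Gibbs law $\exp(-2F/(a\sigma^2))$, which concentrates on the global minimizers. \emph{The problem is to find the long-run distribution of \eqref{eq:sgd}, and to decide which networks preserve this preference.}

One might expect that a well-behaved network is invisible as $a\to0$, since the typical effect of AoI is then negligible. But the long-run distribution is decided by rare transitions between wells, and noise produces these with probability $e^{-\mathrm{const}/a}$. A link with loss probability $q$ stays silent for $\ell/a$ slots with probability $q^{\ell/a}$. This is the same scale, and the silence is long enough for the iterates to move a macroscopic distance. Noise and packet loss therefore compete, however small $q$ is.

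\subsection{Long-run results in the literature}

The convergence theory of \eqref{eq:sgd} and of related delayed iterations \cite{TBA,Borkar,Zhou,RRK22,RRK23} gives conditions under which delays are asymptotically negligible. A related principle for consensus methods is known as asymptotic network independence \cite{POP}. These results do not say how the network affects the choice among local minima, and our results do not contradict them.

For centralized SGD with constant step size, Azizian, Iutzeler, Malick and Mertikopoulos \cite{AIMM} determined the long-run distribution on the exponential scale, for much more general noise than ours. They use the theory of Freidlin and Wentzell \cite{FW}, from which we also take the cycle decomposition and the tree formula. Lipshutz \cite{Lip} treats exit times of small-noise equations with a fixed delay. In our problem the delays are themselves the result of a large deviation and must be optimized over.

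The closest work on networks is due to Bajovi\'c and coauthors. They found that linear consensus-based detection attains the centralized error exponent once connectivity exceeds a threshold \cite{Baj11}, and that the exponent of slow consensus under link failures is a minimum cut \cite{Baj13}. The idea that the exponents of outages and of noise compete is theirs. Their setting is linear and has no competing minima. Swenson, Kar, Poor and Moura \cite{SKPM} proved that a distributed annealing scheme finds global minimizers over random networks. There the temperature is much larger than the step size, whereas in \eqref{eq:sgd} the two are of the same order. Giladi, Nacson, Hoffer and Soudry \cite{GNHS} showed that delay changes which minima are linearly stable at a given step size. That effect is removed by reducing the step size, while the effect studied here persists as $a\to0$.

\subsection{Summary of contribution}

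All results concern a periodic $C^2$ objective with finitely many critical points, isotropic Gaussian noise, and a finite-state Markov network independent of the noise (Assumptions~\ref{asm:F}--\ref{asm:net}). The network may be directed and multi-hop, and its links may depend on each other and on the past. We let $n\to\infty$ first and $a\to0$ afterwards.

Our first contribution, Theorem~\ref{thm:ldp}, is a large deviation principle for the long-run distribution. In the underlying control problem, keeping the channel in a restricted set of states has a cost per unit time. Isolated transmissions are free, so the moments at which old information is delivered can be chosen to do the most harm. We are not aware of an earlier result of this kind for SGD with aged information.

Our second contribution determines when the network matters. Theorem~\ref{thm:gibbs} gives a critical noise level $\sigma_c<\infty$ such that the Gibbs exponent is exact for $\sigma\ge\sigma_c$ and wrong for $\sigma<\sigma_c$. It is positive as soon as two agents with unbounded AoI are coupled at a nondegenerate critical point. Theorem~\ref{thm:wrong} shows that every network with unbounded AoI makes SGD select an almost worst possible value of some objective. Consequently, \emph{among these networks, global minimizers are selected for all objectives exactly when periodic communication is guaranteed} (Corollary~\ref{cor:iff}). Finally, Theorem~\ref{thm:log} considers networks that can black out completely. At a nondegenerate minimum where the block Jacobi iteration diverges, the cost of leaving a small ball drops from order $\sigma^{-2}$ to order $\log(1/\sigma)$.

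Section~\ref{sec:notation} collects preliminaries and Section~\ref{sec:problem} describes the model. Section~\ref{sec:control} introduces the control problem. Section~\ref{sec:ldp} proves the large deviation principle, and Section~\ref{sec:selection} derives its consequences. Section~\ref{sec:conclusion} concludes.

\section{Notation, definitions and preliminaries}\label{sec:notation}

The agents form the set $\cV=\{1,\dots,D\}$ with $D\ge2$. A \emph{graph} is a subset of $\cV^2$ that contains all loops. An edge $(j,i)$ means that $j$ transmits to $i$. The product of two graphs is
\[
RR'=\{(j,i):(j,k)\in R\text{ and }(k,i)\in R'\text{ for some }k\}.
\]
It contains both $R$ and $R'$. We call the graph $\cV^2$ \emph{full}.

We write $\T=\R^d/\mathbb Z^d$, and $|x-y|$ for the distance on $\T$. The letter $C$ denotes constants that do not depend on $a$.

\begin{definition}
Probability measures $\pi_a$ satisfy the \textbf{large deviation principle (LDP)} with rate function $W$ if, for all open sets $O$ and closed sets $B$,
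\[
\liminf_{a\to0}a\log\pi_a(O)\ge-\inf_OW,\qquad \limsup_{a\to0}a\log\pi_a(B)\le-\inf_BW .
\]
They \textbf{concentrate} on a set if each of its open neighbourhoods has mass tending to one.
\end{definition}

We need two classical results. Let $\xi^1,\xi^2,\dots$ be independent standard Gaussian vectors in $\R^d$. Let $w^a$ be the piecewise linear path with $w^a(na)=-a\sigma\sum_{k\le n}\xi^k$. For $w(t)=\int_0^tu$ on $[0,T]$, put $I(w)=\frac1{2\sigma^2}\int_0^T|u|^2$, and put $I=\infty$ for all other paths.

\begin{proposition}[Mogulskii; {\cite[Section 5.1]{DZ}}]\label{prop:mog}
The laws of $w^a$ on $C([0,T],\R^d)$ satisfy the LDP with rate function $I$. In particular, for fixed $w$, $r\ge0$ and $\eta,\eps>0$, and all small $a$,
\[
\P(\|w^a-w\|_\infty<\eta)\ge e^{-(I(w)+\eps)/a},\qquad
\P\big(\operatorname{dist}(w^a,\{I\le r\})\ge\eta\big)\le e^{-(r-\eps)/a}.
\]
\end{proposition}

A \emph{$c$-tree} on a finite set is a spanning tree whose edges are directed towards the root $c$.

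\begin{proposition}[{\cite[Chapter 6, Lemma 3.1]{FW}}]\label{prop:tree}
The invariant law of an irreducible finite stochastic matrix $p$ gives the state $c$ a mass proportional to the sum, over all $c$-trees, of the product of $p$ along the edges of the tree.
\end{proposition}

\section{Problem description}\label{sec:problem}

Agent $i$ controls a block of $d_i\ge1$ coordinates of $x\in\T$. Periodicity of the objective takes the place of the stability assumption in \cite{RRK22}.

\begin{assumption}\label{asm:F}
$F\in C^2(\T)$, and its set $\cK$ of critical points is finite.
\end{assumption}

We put $G^2=\sum_i\sup|\nabla_iF|^2$. The gradient flow started at $x$ converges to a point of $\cK$, which we denote by $\omega(x)$.

\subsection{Algorithm}

We use the protocol of \cite{RRK22} with a constant step size $a$. Agent $i$ stores a belief vector $\hat X_i^n$, whose $j$-th block $\hat X_{ij}^n$ has the timestamp $n-\tau_{ij}(n)$. In slot $n\ge1$, each agent computes
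\[
x_i^n=x_i^{n-1}-a\big(\nabla_iF(\hat X_i^{n-1})+\sigma\xi_i^n\big)
\]
and enters this value in its belief vector with timestamp $n$. The belief vectors are then sent along the edges of a random graph $E_n$, and each agent keeps the newest version of every block. Hence, for $1\le m\le n$,
\begin{equation}\label{eq:reach}
n-\tau_{ij}(n)\ge m\quad\Longleftrightarrow\quad (j,i)\in E_mE_{m+1}\cdots E_n .
\end{equation}
Initial beliefs about other agents are arbitrary and have timestamps at most $0$. Ties are broken by a fixed rule.

\begin{assumption}\label{asm:noise}
$\sigma>0$, and the $\xi^n$ are independent standard Gaussian vectors, independent of the network.
\end{assumption}

\subsection{Network model}

\begin{assumption}\label{asm:net}
$E_n=E(\theta_n)$, where the channel state $\theta_n$ is an irreducible aperiodic Markov chain on a finite set $\Theta$ with transition matrix $P$. The union of the graphs $E(\theta)$ is strongly connected.
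\end{assumption}

Such networks are stochastically strongly connected and geometrically mixing, so they satisfy the network assumptions of \cite{RRK22}. A \emph{walk} is a sequence of channel states whose transitions have positive probability. Its \emph{product} is the product of its graphs.

\begin{definition}
The AoI $\tau_{ij}$ is \textbf{bounded} if the product of every sufficiently long walk contains $(j,i)$. Otherwise it is \textbf{unbounded}.
\end{definition}

All AoI variables are bounded exactly when, for some fixed $B$, the union of the graphs in any $B$ consecutive slots is strongly connected. This is the usual assumption of guaranteed periodic communication.

The state $Z_n=(\theta_n,(\tau_{ij}(n)),(\hat X_i^n))$ is a Markov chain. We call it \emph{synchronized} if $|\hat X_i^n-x^n|\le\sqrt a$ for all $i$.

A walk that visits all of $\Theta$ in each of $D$ successive segments has a full product. So we can fix $M$ such that a walk of length $M$ with full product can follow every channel state. A \emph{refresh} is a run of $M$ slots with full product in which $|\xi^n|\le1$.

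\begin{lemma}\label{lem:doeblin}
\begin{enumerate}
\item There is $p_0>0$ such that, from every state, the next $M$ slots form a refresh with probability at least $p_0$. For small $a$, the state after a refresh is synchronized.
\item For each $a>0$, the chain $Z_n$ satisfies Doeblin's condition, with a number of steps independent of $a$. It therefore has a unique invariant law, to which it converges from every initial state.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim holds because $\Theta$ is finite, all ages after a refresh are smaller than $M$, and $x$ moves by at most $Ma(G+\sigma)$ during a refresh.

For the second, aperiodicity gives $m$ such that $\theta_m$ equals a fixed state with positive probability, whatever $\theta_0$ is. Let a fixed walk of length $M$ with full product follow. Then $Z_{m+M}$ is a fixed function of $(x^{m+1},\dots,x^{m+M})$. The conditional density of this vector on $\T^M$ is a product of wrapped Gaussian densities, so it is bounded below uniformly in the past.
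\end{proof}

We call the limit law $\pi_a$ of $x^n$ the \textbf{long-run distribution}.

\section{A control problem for noise and outages}\label{sec:control}

We now measure time in units of $1/a$ slots. On this scale the channel can deviate in two ways. It can remain in a subset of $\Theta$ for a positive time, or it can follow a prescribed walk of bounded length.

\subsection{Schedules}

A \emph{regime} is a nonempty set $\cC\subset\Theta$ in which any two states, equal or not, are joined by a walk inside $\cC$ with at least one transition. Let $P_\cC$ be the restriction of $P$ to $\cC$, and define
\[
\gamma(\cC)=-\log(\text{spectral radius of }P_\cC),\qquad
R(\cC)=\text{transitive closure of }\bigcup_{\theta\in\cC}E(\theta).
\]
Then $R(\Theta)$ is full and $\gamma(\Theta)=0$. By the Perron--Frobenius theorem, $\gamma(\cC)>0$ for all other regimes. Put
\[
\gamma_*=\min\{\gamma(\cC):R(\cC)\text{ is not full}\}\in(0,\infty],
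\]
with $\min\emptyset=\infty$.

\begin{definition}
A \textbf{schedule} is a finite sequence of phases of the following two kinds.
\begin{itemize}
\item A \emph{burst} consists of one state $\theta$. It has duration zero and graph $E(\theta)$.
\item A \emph{hold} consists of a regime $\cC$ and a duration $\ell>0$. It has graph $R(\cC)$.
\end{itemize}
We require that $P$ allows a transition from some state of each phase to some state of the next. The cost of the schedule is $J=\sum\ell\,\gamma(\cC)$, summed over its holds.
\end{definition}

Let phase $k$ have graph $R_k$ and end at time $t_k$. For $t$ inside a hold with index $k$, define timestamps in analogy with \eqref{eq:reach}:
\begin{equation}\label{eq:stamps}
s_{ij}(t)=\begin{cases}t,&(j,i)\in R_k,\\ \max\{t_l:l<k,\ (j,i)\in R_l\cdots R_k\},&\text{otherwise},\end{cases}
\end{equation}
with $\max\emptyset=0$.

\begin{example}\label{ex:iid}
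Let the links $e$ of a strongly connected graph fail independently across links and slots, with probabilities $q_e\in(0,1)$. Every nonempty set of possible graphs is then a regime, and $\gamma(\cC)=-\log\P(E_n\in\cC)$. Keeping a set of links silent costs $\sum_e\log(1/q_e)$ per unit time, summed over that set. Thus $\gamma_*$ is the minimum directed cut for the weights $\log(1/q_e)$. Every $\tau_{ij}$ with $i\ne j$ is unbounded.
\end{example}

The next lemma shows that schedules describe all relevant behaviour of the channel. For a graph $Q$, let
\[
p_N(\theta,Q,\theta')=\P(E_1\cdots E_N=Q,\ \theta_N=\theta'\mid\theta_0=\theta).
\]

\begin{lemma}\label{lem:window}
Suppose $p_N(\theta,Q,\theta')>0$ for infinitely many $N$. Then there are a regime $\cC$ with
\[
\limsup_{N\to\infty}N^{-1}\log p_N(\theta,Q,\theta')\le-\gamma(\cC)
\]
and a schedule whose only hold is in $\cC$ and has any prescribed duration. The product of the graphs of this schedule is $Q$, its first phase is a burst that can follow $\theta$, and its last phase contains $\theta'$.

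In particular, $\tau_{ij}$ is unbounded if and only if $(j,i)\notin R(\cC)$ for some regime $\cC$.
\end{lemma}

\begin{proof}
The pair $(E_1\cdots E_n,\theta_n)$, $n\ge1$, is a finite Markov chain whose first component can only grow. Each of its communicating classes that contains a cycle therefore has the form $\{Q'\}\times\cC$. Every state of such a class can be entered from within the class, so $Q'E(\vartheta)=Q'$ for all $\vartheta\in\cC$. It follows that $\cC$ is a regime, that the transition matrix within the class is $P_\cC$, and that $Q'R(\cC)=Q'$.

Consider those classes that lie on some possible trajectory from $\theta_0=\theta$ to $(Q,\theta')$. By hypothesis there is at least one. Choose one with the smallest $\gamma(\cC)$. The block triangular form of the transition matrix gives $p_N\le CN^Ce^{-N\gamma(\cC)}$. Now take a trajectory through the chosen class, turn its channel states into bursts, and insert the hold directly after a visit to that class. The hold does not change the product.

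If $\tau_{ij}$ is unbounded, the hypothesis holds for some triple with $(j,i)\notin Q$, and then $R(\cC)\subset Q$. Conversely, the product of every walk in a regime $\cC$ is contained in $R(\cC)$.
\end{proof}

\subsection{The quasi-potential}

\begin{definition}
A \textbf{controlled path} consists of a schedule of total duration $T$, a control $u\in L^2([0,T],\R^d)$, and a solution $\varphi$ of
\begin{equation}\label{eq:control}
\dot\varphi=-g+u,\qquad g_i(t)=\nabla_iF\big(\varphi_1(s_{i1}(t)),\dots,\varphi_D(s_{iD}(t))\big).
\end{equation}
Its \textbf{action} is
\[
A=\frac1{2\sigma^2}\int_0^T|u|^2\,dt+J .
\]
The \textbf{quasi-potential} $V(x,y)$ is the infimum of the action over all controlled paths from $x$ to $y$, of any duration.
\end{definition}

Within each hold, \eqref{eq:control} is an ordinary differential equation with Lipschitz drift. Its solution is therefore determined by $\varphi(0)$. Stopping a controlled path early gives a controlled path with no larger action. We write $\Delta F=F(\varphi(T))-F(\varphi(0))$, and
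\[
h(x,y)=\inf\{\max_tF(\phi(t)):\phi\text{ is a continuous path from }x\text{ to }y\}.
\]

\begin{lemma}\label{lem:V}
\begin{enumerate}
\item $V$ satisfies the triangle inequality. It is Lipschitz in each argument with constant $L=(1+G)^2/(2\sigma^2)$, and $V(x,\omega(x))=0$.
\item Every controlled path satisfies $2\Delta F-\frac12\int|u|^2\le4G^2J/\gamma_*$.
\item If $c$ is a local minimizer, then $V(c,y)>0$ for all $y\ne c$.
\item For every $c\in\cK$ there is a local minimizer $c'$ with $V(c,c')=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Two schedules can be joined by bursts that form a walk with full product. These bursts cost nothing and reset all timestamps to the current time, which gives the triangle inequality. Moving along a segment with unit speed during a hold in $\Theta$ gives $V(x,y)\le L|x-y|$. The gradient flow has zero action.

2. Along the path,
\[
2\frac{d}{dt}F(\varphi)-\tfrac12|u|^2=2\langle\nabla F(\varphi),u-g\rangle-\tfrac12|u|^2\le2\langle\nabla F(\varphi),\nabla F(\varphi)-g\rangle .
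\]
The right side is zero during holds with a full graph. It is at most $4G^2$ during the other holds, whose total duration is at most $J/\gamma_*$.

3. By part 2, $\Delta F\le CA$. Stopping a path at its highest point gives $h(c,y)-F(c)\le CV(c,y)$. The left side is positive because $c$ is an isolated critical point and hence a strict local minimizer.

4. If $c$ is not a local minimizer, choose $x_k\to c$ with $F(x_k)<F(c)$. Some critical point $c'$ equals $\omega(x_k)$ infinitely often. Then $F(c')<F(c)$, and $V(c,c')=0$ by part 1. Repeat this finitely many times.
\end{proof}

\section{Large deviations of the long-run distribution}\label{sec:ldp}

For $c\in\cK$, let $\Lambda(c)$ be the minimum, over all $c$-trees on $\cK$, of the sum of $V$ along the edges. Define
\begin{equation}\label{eq:W}
W(y)=\min_{c\in\cK}\big(\Lambda(c)+V(c,y)\big)-\min_{c\in\cK}\Lambda(c).
\end{equation}

\begin{theorem}\label{thm:ldp}
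Under Assumptions~\ref{asm:F}--\ref{asm:net}, the long-run distributions $\pi_a$ satisfy the LDP with the Lipschitz rate function $W$ as $a\to0$. Every zero of $W$ is a local minimizer of $F$.
\end{theorem}

Let $c\ne c'$ be critical points. In an optimal $c$-tree, delete the edge that leaves $c'$ and add the edge $c\to c'$. The result is a $c'$-tree, so
\begin{equation}\label{eq:reroot}
\Lambda(c')\le\Lambda(c)+V(c,c')-\min_{c''\in\cK\setminus\{c'\}}V(c',c'').
\end{equation}
Together with the triangle inequality, this gives
\begin{equation}\label{eq:Wprop}
W=\Lambda-\min\Lambda\ \text{ on }\cK,\qquad W(y)\le W(x)+V(x,y)\ \text{ for all }x,y\in\T .
\end{equation}
We first compare the algorithm with controlled paths on finite horizons, and then pass to the long run.

\subsection{Finite-horizon estimates}

Let $\bar x$ be the piecewise linear path with $\bar x(na)=x^n$, lifted to $\R^d$. Then
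\[
\bar x_i(t)=x_i^0-\int_0^t\nabla_iF(\hat X_i^{\lfloor r/a\rfloor})\,dr+w_i^a(t).
\]
For $n=\lfloor t/a\rfloor$, put $s^a_{ij}(t)=a\max\{n-\tau_{ij}(n),0\}$. On a horizon $[0,T]$, define
\[
\|s^a-s\|_1=\sum_{i,j}\int_0^T|s^a_{ij}-s_{ij}|\,dt,\qquad
\iota=\sum_{i,j}\int_0^T\big|\hat X_{ij}^{\lfloor t/a\rfloor}-\bar x_j(s^a_{ij}(t))\big|\,dt .
\]
Only initial beliefs that are still in use contribute to $\iota$. In particular, $\iota\le C\sqrt a$ if $Z_0$ is synchronized.

\begin{lemma}\label{lem:compare}
For a controlled path on $[0,T]$, with $w(t)=\int_0^tu$,
\[
\sup_{t\le T}|\bar x(t)-\varphi(t)|\le C\Big(|x^0-\varphi(0)|+\|w^a-w\|_\infty+\|s^a-s\|_1^{1/2}+\iota\Big).
\]
The constant depends only on $F$, $D$, $T$ and an upper bound for $\int|u|^2$.
\end{lemma}

\begin{proof}
Since $|g|\le G$, we have $|\varphi(t)-\varphi(t')|\le C|t-t'|^{1/2}$. Therefore
\[
\big|\hat X_{ij}^{\lfloor r/a\rfloor}-\varphi_j(s_{ij}(r))\big|\le
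\big|\hat X_{ij}^{\lfloor r/a\rfloor}-\bar x_j(s^a_{ij}(r))\big|+\sup_{r'\le r}|\bar x(r')-\varphi(r')|+C|s^a_{ij}(r)-s_{ij}(r)|^{1/2}.
\]
Subtract the two integral equations. The claim follows from the Lipschitz continuity of $\nabla F$ and the inequalities of Cauchy--Schwarz and Gronwall.
\end{proof}

The main difficulty in the upper bound is that the number of channel trajectories is exponential in $1/a$. We show that a bounded amount of information about the trajectory is enough.

\begin{lemma}\label{lem:upper}
Fix $T,\eps>0$ and $v\ge0$. For all small $a$ and every synchronized initial state,
\[
\P\big(V(x^0,\bar x(t))\ge v\text{ for some }t\le T\big)\le e^{-(v-\eps)/a}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1 (Types).} Let $\delta=T/m$ for an integer $m$ to be chosen. Window $k$ consists of the slots $n$ with $(k-1)\delta<na\le k\delta$. Let $Q_k$ be the product of its graphs. The \emph{type} of a channel trajectory consists of $\theta_0$, the graphs $Q_1,\dots,Q_m$, and the last channel state of each window. The number of types is bounded independently of $a$.

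For small $a$, Lemma~\ref{lem:window} applies to every window of every possible type. Give each of the resulting holds the duration $\delta$ and concatenate. For each possible type we obtain a schedule with the same window products. If $J$ is its cost, the Markov property shows that the type has probability at most $e^{-(J-\eps)/a}$.

\emph{Step 2 (The type determines the timestamps approximately).} Fix $i,j$, and let
\[
b(k)=\max\{l\le k:(j,i)\in Q_l\cdots Q_k\},
\]
with $\max\emptyset=0$. This sequence is nondecreasing. Let $t\in((k-1)\delta,k\delta)$. Information sent at the start of window $b(k-1)$ has arrived by time $t$, whereas nothing sent after window $b(k)$ has. Precisely, by \eqref{eq:reach} and \eqref{eq:stamps}, both $s^a_{ij}(t)$ and $s_{ij}(t)$ lie in
\[
\big[(b(k-1)-1)\delta,\ b(k)\delta\big].
\]
Consequently,
\[
\int_0^T|s^a_{ij}-s_{ij}|\,dt\le\delta^2\sum_{k=1}^m\big(b(k)-b(k-1)+1\big)\le2\delta T .
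\]

\emph{Step 3 (Noise).} Fix a type and put $r=v-J-\eps$. If $r<0$, the type itself has probability at most $e^{-(v-2\eps)/a}$.

Suppose $r\ge0$. Outside a noise event of probability at most $e^{-(r-\eps)/a}$, there is $w$ with $I(w)\le r$ and $\|w^a-w\|_\infty<\eta$. Let $\varphi$ be the controlled path from $x^0$ with control $\dot w$ and the schedule of the type. Its action is at most $v-\eps$, so $V(x^0,\varphi(t))\le v-\eps$ for all $t\le T$.

The constant in Lemma~\ref{lem:compare} does not depend on $\delta$ or on the type, since $\int|\dot w|^2\le2\sigma^2v$. By Step 2, we can choose $\delta$ and $\eta$ so that $\sup|\bar x-\varphi|<\eps/L$ for small $a$. Then $V(x^0,\bar x(t))<v$ for all $t\le T$.

Noise and channel are independent, so each type contributes at most $e^{-(v-3\eps)/a}$. Sum over the types and rename $\eps$.
\end{proof}

\begin{lemma}\label{lem:lower}
Fix a controlled path on $[0,T]$ with action $A$, and fix $\eta,\eps>0$. There is $\eta'>0$ such that, for all small $a$ and every synchronized initial state with $|x^0-\varphi(0)|<\eta'$,
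\[
\P\Big(\sup_{t\le T}|\bar x(t)-\varphi(t)|<\eta\Big)\ge e^{-(A+\eps)/a}.
\]
\end{lemma}

\begin{proof}
Let $\delta$ be small compared with the durations of the holds. We prescribe the channel as follows. It first walks to the initial phase in a bounded number of slots. Each burst occupies one slot. In a hold $(\cC,\ell)$, the channel stays in $\cC$ for $\ell/a+O(1)$ slots. After every $\lfloor\delta/(3a)\rfloor$ of these slots, we force a walk of bounded length in $\cC$ whose product is $R(\cC)$. At the end of the hold, we force a bounded walk in $\cC$ to a state from which the next phase can be entered.

The positive eigenvector of $P_\cC$ shows that staying in $\cC$ for $n$ steps has probability at least $C^{-1}e^{-n\gamma(\cC)}$, from every state of $\cC$. The number of forced steps is bounded for fixed $\delta$. The prescribed event thus has probability at least $C_\delta^{-1}e^{-J/a}$.

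On this event, any $\delta/a$ or more consecutive slots of a hold have product exactly $R(\cC)$. Let $t$ lie in a hold with index $k$, at distance at least $2\delta$ from its ends. If $(j,i)\in R_k$, then $s^a_{ij}(t)$ is within $\delta+O(a)$ of $t$.

Otherwise, let $l$ be the last phase with $(j,i)\in R_l\cdots R_k$. Nothing that $j$ sends after phase $l$ has reached $i$. The value sent in phase $l$ has reached $i$ if that phase is a burst. If it is a hold, the value sent $\delta/a$ slots before its end has reached $i$. Hence $s^a_{ij}(t)$ is within $\delta+O(a)$ of $t_l$. If no such $l$ exists, then $s^a_{ij}(t)=O(a)$.

It follows that $\|s^a-s\|_1\le C\delta$ for small $a$, with $C$ depending only on the schedule and $D$. Choose $\delta$ and $\eta'$ small, and apply Lemma~\ref{lem:compare}, Proposition~\ref{prop:mog} and independence.
\end{proof}

Let $\rho\in(0,1)$ be smaller than half the distance between any two critical points. For $c\in\cK$, let $U_c$ be the set of synchronized states with $|x-c|<\rho$. Put $U=\bigcup_cU_c$.

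\begin{lemma}\label{lem:return}
There are $T_1,\kappa>0$ such that, for all small $a$ and every initial state,
\[
\P(Z_n\notin U\text{ for all }n\le T_1/a)\le e^{-\kappa/a}.
\]
\end{lemma}

\begin{proof}
Outside the $\rho/4$-neighbourhood of $\cK$, the gradient flow decreases $F$ at a rate bounded away from zero. So there are $T_1$ and $\delta_0>0$ such that every flow line spends an interval of length $\delta_0$, before time $T_1$, within distance $\rho/2$ of $\cK$.

Cover $[0,T_1]$ by windows of length $\delta<\delta_0/2$. By Lemma~\ref{lem:doeblin} and Proposition~\ref{prop:mog}, outside an event of probability $e^{-\kappa/a}$, every window contains a refresh and $\|w^a\|_\infty<\eta$. Then $|s^a_{ij}(t)-t|\le2\delta$ and $\iota\le C\delta$. For small $\delta$ and $\eta$, Lemma~\ref{lem:compare} keeps $\bar x$ at distance less than $\rho/2$ from the flow line through $x^0$. A refresh ends during the interval of length $\delta_0$, and the state is then in $U$.
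\end{proof}

\subsection{Proof of Theorem~\ref{thm:ldp}}

\begin{proof}
Fix $\eps>0$, a closed set $B$, an open set $O$ and a point $y\in O$. Choose $\rho$ as above with $L\rho<\eps$. All estimates below hold for small $a$, uniformly in the initial state $z\in U_c$.

\emph{Step 1 (Cycles).} For each $c\in\cK$ and each target $y'\in\cK\cup\{y\}$, choose a controlled path from $c$ to $y'$ with action below $V(c,y')+\eps$. Let $T_0$ exceed all their durations by at least $2$. Put
\[
n_0=\lfloor T_0/a\rfloor,\qquad \zeta=\min\{n\ge n_0:Z_n\in U\}.
\]
Repeated use of Lemma~\ref{lem:return} gives $\P_z(\zeta>n_0+kT_1/a)\le e^{-k\kappa/a}$ for $k\ge1$. Hence $\E_z\zeta\le C/a$, and there is $T$ such that
\begin{equation}\label{eq:tail}
\E_z[\zeta;\ \zeta>T/a]\le e^{-(\max V)/a}.
\end{equation}

The kernel $z\mapsto\P_z(Z_\zeta\in\cdot)$ on $U$ inherits Doeblin's condition from Lemma~\ref{lem:doeblin}, because $\zeta\ge n_0$. Let $\nu$ be its invariant law. The expected occupation measure of one cycle started from $\nu$ is finite and invariant for $Z_n$. By uniqueness of the invariant law,
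\begin{equation}\label{eq:cycle}
\pi_a(\cdot)=\frac{\int\E_z\sum_{n<\zeta}\mathbf 1\{x^n\in\cdot\}\,\nu(dz)}{\int\E_z\zeta\,\nu(dz)} .
\end{equation}
The denominator lies between $1$ and $C/a$.

\emph{Step 2 (Lower bounds).} From a point within distance $\rho$ of $c$, move to $c$ at unit speed, with action at most $\eps$. Then follow the path chosen in Step 1. If its target is a critical point $c'$, wait there until time $T_0$, which costs nothing. Apply Lemma~\ref{lem:lower} and cover the closed $\rho$-ball around $c$ by finitely many of the resulting $\eta'$-balls. This gives
\begin{align*}
\P_z(|x^{n_0}-c'|<\rho/2)&\ge e^{-(V(c,c')+3\eps)/a},\\
\P_z(x^n\in O\text{ for some }n<n_0)&\ge e^{-(V(c,y)+3\eps)/a}.
\end{align*}
If a refresh immediately follows the first event, then $Z_\zeta\in U_{c'}$. Therefore
\begin{equation}\label{eq:translow}
\P_z(Z_\zeta\in U_{c'})\ge e^{-(V(c,c')+4\eps)/a}.
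\end{equation}

\emph{Step 3 (Upper bounds).} If $|x-c'|<\rho$, then $V(x^0,x)\ge V(c,c')-2\eps$. If $x\in B$, then $V(x^0,x)\ge\inf_BV(c,\cdot)-\eps$. Lemma~\ref{lem:upper} and \eqref{eq:tail} yield
\begin{align}
\P_z(Z_\zeta\in U_{c'})&\le e^{-(V(c,c')-4\eps)/a},\label{eq:transup}\\
\E_z\sum_{n<\zeta}\mathbf 1\{x^n\in B\}&\le e^{-(\inf_BV(c,\cdot)-4\eps)/a}.\notag
\end{align}

\emph{Step 4 (Tree formula).} The positive numbers $\nu(U_c)$ form the invariant law of the finite stochastic matrix
\[
p(c,c')=\frac1{\nu(U_c)}\int_{U_c}\P_z(Z_\zeta\in U_{c'})\,\nu(dz).
\]
By \eqref{eq:translow}, \eqref{eq:transup} and Proposition~\ref{prop:tree},
\[
\big|a\log\nu(U_c)+\Lambda(c)-\min\Lambda\big|\le10|\cK|\eps .
\]
Insert this estimate and the bounds of Steps 2 and 3 into \eqref{eq:cycle}. Letting $a\to0$ and then $\eps\to0$ gives
\[
\liminf a\log\pi_a(O)\ge-W(y),\qquad\limsup a\log\pi_a(B)\le-\inf_BW .
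\]
This is the LDP. The function $W$ is Lipschitz by Lemma~\ref{lem:V}.

\emph{Step 5 (Zeros of $W$).} If $W(y)=0$, some minimizer $c$ of $\Lambda$ has $V(c,y)=0$. If $c$ were not a local minimizer of $F$, parts 3 and 4 of Lemma~\ref{lem:V} together with \eqref{eq:reroot} would give $c'$ with $\Lambda(c')<\Lambda(c)$. So $c$ is a local minimizer, and part 3 gives $y=c$.
\end{proof}

\section{The influence of the network on the selected minima}\label{sec:selection}

We say that the \textbf{Gibbs law holds} if
\[
W=\frac2{\sigma^2}(F-\min F)\quad\text{on }\T .
\]
This is the rate function of centralized SGD. Define the critical noise level $\sigma_c\ge0$ by
\begin{equation}\label{eq:sigmac}
\sigma_c^2=\max\Big\{0,\ \sup\frac{2\Delta F-\frac12\int|u|^2}{J}\Big\},
\end{equation}
where the supremum is over all controlled paths with $J>0$. It depends only on the objective and the network.

\begin{theorem}\label{thm:gibbs}
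Under Assumptions~\ref{asm:F}--\ref{asm:net}, the following hold.
\begin{enumerate}
\item The Gibbs law holds if and only if $\sigma\ge\sigma_c$.
\item $\sigma_c^2\le4G^2/\gamma_*$. In particular, $\sigma_c=0$ if all AoI variables are bounded.
\item If some $\tau_{ij}$ is unbounded and $\nabla_i\nabla_jF(c)\ne0$ at some nondegenerate critical point $c$, then $\sigma_c>0$.
\end{enumerate}
\end{theorem}

Thus a lossy network has no effect at all on the rate function as long as the noise is strong enough. Below the threshold, it can move the zero of the rate function to a very poor point.

\begin{theorem}\label{thm:wrong}
Suppose Assumptions~\ref{asm:noise} and~\ref{asm:net} hold and some $\tau_{ij}$ is unbounded. For every $\sigma>0$ and $\eps\in(0,1)$, there is a trigonometric polynomial $F$ that satisfies Assumption~\ref{asm:F} and has exactly two local minimizers, $0$ and $c^*$, with
\[
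F(0)=\min F=0,\qquad F(c^*)\ge(1-\eps)\max F>0,
\]
such that $W$ vanishes only at $c^*$. Hence $\pi_a$ concentrates on $c^*$.
\end{theorem}

\begin{corollary}\label{cor:iff}
Fix $\sigma>0$ and suppose Assumptions~\ref{asm:noise} and~\ref{asm:net} hold. The following are equivalent.
\begin{enumerate}
\item All AoI variables are bounded.
\item The Gibbs law holds for every $F$ satisfying Assumption~\ref{asm:F}.
\item For every such $F$, the long-run distribution concentrates on the global minimizers.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:gibbs} shows that 1 implies 2, and Theorem~\ref{thm:ldp} shows that 2 implies 3. Theorem~\ref{thm:wrong} shows that 3 implies 1.
\end{proof}

The last result shows that large effects also occur inside an ordinary strongly convex well. Its spectral condition says that the block Jacobi iteration diverges there, a classical source of instability in parallel methods \cite{BT}.

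\begin{theorem}\label{thm:log}
Suppose Assumptions~\ref{asm:F}--\ref{asm:net} hold and some regime $\cC_0$ has no edges other than loops. Let $c$ be a critical point with positive definite Hessian $H$, and let $H_0$ be the block diagonal part of $H$. If $2H_0-H$ has a negative eigenvalue, then for every sufficiently small $r>0$ there are $C_1,C_2>0$ such that, for all small $\sigma$,
\[
C_1\log(1/\sigma)\le\min_{|y-c|=r}V(c,y)\le C_2\log(1/\sigma).
\]
\end{theorem}

With a perfect network, the same minimum is a positive multiple of $\sigma^{-2}$. Every network of Example~\ref{ex:iid} has a regime $\cC_0$ as required. For scalar blocks, $H=\mathbf 1\mathbf 1^\top+\mu I$ satisfies the spectral condition whenever $0<\mu<D-2$.

\subsection{Proof of Theorem~\ref{thm:gibbs}}

\begin{proof}
Part 2 follows from Lemma~\ref{lem:V} and Lemma~\ref{lem:window}.

Put $\beta=2/\sigma^2$. By \eqref{eq:sigmac}, and by Lemma~\ref{lem:V} for paths with $J=0$, the condition $\sigma\ge\sigma_c$ is equivalent to
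\begin{equation}\label{eq:dissip}
V(x,y)\ge\beta(F(y)-F(x))\quad\text{for all }x,y .
\end{equation}
If the Gibbs law holds, then \eqref{eq:Wprop} gives \eqref{eq:dissip}. For the converse, we assume \eqref{eq:dissip} and bound $\Lambda$ from both sides.

\emph{Step 1 (Lower bound).} Stopping a path at its highest point improves \eqref{eq:dissip} to
\[
V(x,y)\ge\beta(h(x,y)-F(x)).
\]
Let $m_h$ be the weight of a minimum spanning tree on $\cK$ for the symmetric weights $h$. In a $c$-tree, exactly one edge leaves each point other than $c$. Hence
\begin{equation}\label{eq:mst}
\Lambda(c)\ge\beta\Big(m_h-\sum_{c'\in\cK}F(c')+F(c)\Big).
\end{equation}

\emph{Step 2 (Upper bound).} Let $V^0\ge V$ be the quasi-potential obtained from schedules that consist of a single hold in $\Theta$. This is the quasi-potential of centralized SGD, and it satisfies part 1 of Lemma~\ref{lem:V}. We use the standard time reversal identity
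\[
|\dot\varphi+\nabla F(\varphi)|^2-|-\dot\varphi+\nabla F(\varphi)|^2=4\frac d{dt}F(\varphi).
\]
It shows that $\Phi(x,y)=F(x)+V^0(x,y)/\beta$ is symmetric. In particular,
\begin{equation}\label{eq:uphill}
V^0(\omega(x),x)=\beta\big(F(x)-F(\omega(x))\big).
\end{equation}

Let $c,c'\in\cK$ and $\eps>0$. Choose points $z_0=c,z_1,\dots,z_m=c'$ with $F(z_k)\le h(c,c')+\eps$ and $|z_{k+1}-z_k|\le\eps$. Passing from $\omega(z_k)$ through $z_k$ and $z_{k+1}$ to $\omega(z_{k+1})$, and using \eqref{eq:uphill}, gives
\[
\Phi(\omega(z_k),\omega(z_{k+1}))\le h(c,c')+C\eps .
\]
So $c$ and $c'$ are joined by a chain of critical points whose links all obey this bound.

Now take a minimum spanning tree for $h$ and treat its original edges one at a time. After an edge is deleted, some link of the chain between its endpoints reconnects the two components. Insert that link. The final tree has $\Phi$-weight at most $m_h+C\eps$. Direct it towards $c$, use $V\le V^0$, and let $\eps\to0$. This proves equality in \eqref{eq:mst}.

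\emph{Step 3 (The rate function).} We now know that $\Lambda-\beta F$ is constant on $\cK$. Therefore
\[
W(y)=\min_{c\in\cK}\big(\beta(F(c)-\min F)+V(c,y)\big).
\]
By \eqref{eq:dissip}, this is at least $\beta(F(y)-\min F)$. The choice $c=\omega(y)$ and \eqref{eq:uphill} give equality. This proves part 1.

\emph{Step 4 (Positivity of $\sigma_c$).} By Lemma~\ref{lem:window}, there is a regime $\cC\ne\Theta$ with $(j,i)\notin R(\cC)$. Define
\[
\mathcal Q_x(p)=\sum_{(l,k)\notin R(\cC)}p_k^\top\,\nabla_k\nabla_lF(x)\,p_l .
\]
Choose $p$ supported on the blocks $i$ and $j$ with $p_i^\top\nabla_i\nabla_jF(c)p_j>0$. Then $\mathcal Q_c(p)$ is one or two times this number. For $x=c+\eta\,\nabla^2F(c)^{-1}p$, we have $\nabla F(x)=\eta p+o(\eta)$. Hence $\mathcal Q_x(\nabla F(x))>0$ for small $\eta>0$. Fix such an $x$.

Starting at $x$, follow the uphill flow $\dot\varphi=\nabla F(\varphi)$ during a single hold in $\cC$. With $e=g-\nabla F(\varphi)$, the required control is $u=2\nabla F(\varphi)+e$. Taylor's formula gives
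\[
e_k(t)=-t\sum_{l:\,(l,k)\notin R(\cC)}\nabla_k\nabla_lF(x)\,\nabla_lF(x)+o(t).
\]
Consequently,
\[
2\frac d{dt}F(\varphi)-\tfrac12|u|^2=-2\langle\nabla F(\varphi),e\rangle-\tfrac12|e|^2=2t\,\mathcal Q_x(\nabla F(x))+o(t).
\]
For a short hold, the numerator in \eqref{eq:sigmac} is positive. This proves part 3.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wrong}}

The objective will have two low valleys along coordinate axes. During an outage, one agent moves along its valley. The other agent does not learn of this and then moves as if it were in its own valley. The true iterate crosses a high barrier without being pushed back.

\begin{proof}
\emph{Step 1 (The objective).} Order the scalar coordinates $p_1,\dots,p_d$ so that $p_1$ belongs to agent $i$ and $p_2$ to agent $j$. Put $S(p)=\sin^2(\pi p)$ and $y_k=S(p_k)$. For $b\in(\frac12,1)$ and $K>0$, define
\[
F=f(y_1,y_2)+\sqrt K\sum_{k\ge3}y_k,\qquad
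f(y_1,y_2)=y_1+y_2+K\psi(y_1)\psi(y_2),\qquad
\psi(y)=\frac{y(2b-y)}{b^2}.
\]
The function $\psi$ is strictly concave, vanishes at $0$, is positive on $(0,1]$, and has its maximum $1$ at $b$. Thus $0$ is the only global minimizer, and $\max F\le2+K+d\sqrt K$.

Let $c^*$ be the point with $p_1=p_2=\frac12$ and all other coordinates zero. Then $F(c^*)=2+K\psi(1)^2$. Fix $b$ so close to $1$ that $\psi(1)^2>1-\eps$. The required inequality for $F(c^*)$ holds for large $K$.

Put $b'=(1+b)/2$. There is $\kappa>0$, depending only on $b$, such that for large $K$
\begin{equation}\label{eq:box}
\partial_1f\le-\kappa K\quad\text{and}\quad\partial_2f\le-\kappa K\qquad\text{on }[b',1]^2 .
\end{equation}
So $c^*$ is a local minimizer. As a function of $y_1$, the function $f$ is strictly concave if $y_2>0$ and strictly increasing if $y_2=0$. The same holds with the indices exchanged. Its only local minimizers on $[0,1]^2$ are therefore $(0,0)$ and $(1,1)$, and those of $F$ are $0$ and $c^*$.

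At a critical point of $F$, we have $y_k\in\{0,1\}$ for $k\ge3$. For $k=1,2$, either $y_k\in\{0,1\}$ or $\partial_kf=0$. On each side of the square this leaves finitely many points. In the interior, $\partial_1f=\partial_2f=0$ implies $y_1=y_2$, because $\psi'/\psi$ is strictly decreasing. The common value then solves a cubic equation. So Assumption~\ref{asm:F} holds.

\emph{Step 2 (Reaching $c^*$ has bounded cost).} Choose a regime $\cC$ with $(j,i)\notin R(\cC)$, and use a single hold in $\cC$ of duration $2$. During $[0,1]$, move $p_2$ linearly from $0$ to $\frac12$. During $[1,2]$, move $p_1$ linearly from $0$ to $\frac12$. All other coordinates stay at zero.

Each resting coordinate is at a zero of $S'$, so its drift vanishes whatever the beliefs are. While $p_2$ moves, agent $j$ sees $p_1=0$. While $p_1$ moves, agent $i$ still sees the initial value $p_2=0$. Since $\psi(0)=0$, the drift of the moving coordinate is $-S'$ in both cases. Hence $|u|\le\frac12+\pi<4$, and
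\begin{equation}\label{eq:cheap}
V(0,c^*)\le16/\sigma^2+2\gamma(\cC).
\end{equation}
This bound does not depend on $K$.

\emph{Step 3 (Leaving $c^*$ is expensive).} Consider any controlled path from $c^*$. Until $(y_1,y_2)$ first leaves $[b',1]^2$, the corresponding pair in every belief vector also lies in this square. Each agent knows its own coordinate, so \eqref{eq:box} gives
\[
\dot y_k\ge\kappa K\,S'(p_k)^2-|S'(p_k)|\,|u|\ge-\frac{|u|^2}{4\kappa K},\qquad k=1,2 .
\]
Leaving the square therefore requires $\int|u|^2\ge4\kappa K(1-b')$. Similarly, for $k\ge3$ we always have $\dot y_k\le|u|^2/(4\sqrt K)$. Reaching $y_k=1$ requires $\int|u|^2\ge4\sqrt K$.

By \eqref{eq:box}, every critical point $c\ne c^*$ either has $(y_1,y_2)$ outside the square or has $y_k=1$ for some $k\ge3$. For large $K$, it follows that
\[
\min_{c\in\cK\setminus\{c^*\}}V(c^*,c)\ge2\sqrt K/\sigma^2 .
\]
Choose $K$ so large that this exceeds the bound in \eqref{eq:cheap}. Then \eqref{eq:reroot} gives $\Lambda(c^*)<\Lambda(0)$, so $W(0)>0$ by \eqref{eq:Wprop}. By Theorem~\ref{thm:ldp}, the only zero of $W$ is $c^*$.
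\end{proof}

\subsection{Proof of Theorem~\ref{thm:log}}

\begin{proof}
Use local coordinates in which $c=0$.

\emph{Step 1 (Upper bound).} A \emph{round} is a hold in $\cC_0$ of duration $\ell$ with $u=0$, followed by bursts with full product. It costs $\ell\gamma(\cC_0)$. During the hold, each agent follows the gradient flow in its own block with all other blocks frozen. A round therefore acts as a $C^1$ map $\Psi$ with $\Psi(0)=0$ and
\[
D\Psi(0)=I-B_\ell H,\qquad B_\ell=\int_0^\ell e^{-tH_0}\,dt .
\]
This matrix is self-adjoint for the inner product defined by $H$, and all its eigenvalues are smaller than $1$. As $\ell\to\infty$, we have $B_\ell\to H_0^{-1}$. By hypothesis, $H_0^{-1}H$ has an eigenvalue larger than $2$. So we can fix $\ell$ such that the smallest eigenvalue of $D\Psi(0)$ is $-\lambda<-1$. All other eigenvalues have modulus less than $\lambda$.

Write $x=x'+x''$, where $x'$ lies in the eigenspace of $-\lambda$ and $x''$ in its $H$-orthogonal complement. We have $\Psi(x)=D\Psi(0)x+o(|x|)$. Within a small ball, $\Psi$ therefore preserves the cone $\|x''\|_H\le\|x'\|_H$ and multiplies $\|x'\|_H$ by at least $(1+\lambda)/2$ on this cone.

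An eigenvector of length $\sigma$ can be reached from $0$ along a segment in unit time, with a control of size $O(\sigma)$ and hence with bounded action. After $O(\log(1/\sigma))$ further rounds, the path has crossed the sphere of radius $r$.

\emph{Step 2 (Lower bound).} For small $r$ there is $\mu>0$ with $\langle\nabla F(x),x\rangle\ge\mu|x|^2$ on the ball of radius $r$. Stop a controlled path from $0$ when it first reaches the sphere, and put $m(t)=\max_{t'\le t}|\varphi(t')|^2$.

During a hold with a full graph, $\frac d{dt}|\varphi|^2\le|u|^2/(2\mu)$. During any other hold, $|g|\le C\sqrt m$, so $\frac d{dt}|\varphi|^2\le Cm+|u|^2$. The latter holds have total duration at most $A/\gamma_*$. Gronwall's inequality gives
\[
r^2\le Ce^{CA/\gamma_*}\int|u|^2\le2C\sigma^2A\,e^{CA/\gamma_*},
\]
with $C$ independent of $\sigma$. Hence $A\ge C_1\log(1/\sigma)$ for small $\sigma$.
\end{proof}

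\section{Conclusions and future work}\label{sec:conclusion}

We determined, on the exponential scale, the long-run distribution of distributed SGD with aged information, for periodic objectives, Gaussian noise and finite-state Markov networks. The result separates two network models that the convergence theory treats alike. Guaranteed periodic communication preserves the Gibbs law of centralized SGD. Independent packet loss can destroy it, although the AoI has geometric tails.

Theorem~\ref{thm:gibbs} also provides a remedy. The agents can inject additional Gaussian noise until $\sigma^2\ge4G^2/\gamma_*$, and reduce the step size so that the temperature $a\sigma^2$ stays as before. As the temperature tends to zero, the Gibbs law then holds again.

Our results concern the stationary law, which may take a time exponential in $1/a$ to approach. They do not cover state-dependent noise, non-periodic objectives or decaying step sizes. Nor do they cover the slowly mixing networks allowed in \cite{RRK22}. There, an outage of $1/a$ slots can have polynomially small probability, so we expect selection to take place on a different scale. It would also be useful to know whether the Gibbs law is restored at every noise level if agents suspend their updates while their information is old.

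\end{document}
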